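\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{define}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand\rmS{\mathrm{S}}
\newcommand\rmI{\mathrm{I}}
\newcommand\rmR{\mathrm{R}}
\DeclareMathOperator{\diag}{diag}

\title{The Price of Voluntary Distancing under Strategic Vaccination:\\ a Mean Field Game Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the epidemic mean field game of Liu and Dayan{\i}kl{\i}, individuals choose both how much to socialize and whether to vaccinate. We ask how much larger the epidemic can become because people are free to be more careful than the guidelines require. We take constant guidelines, a positive contact matrix and an infinite horizon, and compare with the game in which only vaccination is chosen. If the constraint that socialization be nonnegative never binds, distancing multiplies the number ever infected by less than $2\rho$, where $\rho\ge1$ is an explicit measure of heterogeneity in infectiousness. This holds for any number of groups and any costs, and $2\rho$ is optimal for every $\rho$. If the constraint may bind, the worst factor for one group is asymptotic to $R/(2\log R)$ as the reproduction number $R$ grows. For one group, a vanishing initial infection and $1<R<4.5$, the worst factor is exactly $2(R-1)/(R-1+\log R)$. In that regime, cheaper distancing strictly increases infections as long as a positive fraction vaccinates, and strictly decreases them afterwards. This decides when quarantining the infected gives fewer infections than restricting the susceptible at the same $R$.
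\end{abstract}

\section{Introduction}

A person facing an outbreak can avoid contacts or seek a vaccine. Both actions protect others, but they compete: someone who can avoid infection cheaply has less reason to pay for immunity. Distancing ends when prevalence falls, whereas immunity remains. A population that replaces vaccination by caution may therefore end up with more infections.

Liu and Dayan{\i}kl{\i}~\cite{LD} introduced a multi-population mean field game (MFG) containing both decisions, with a quadratic cost for departing from a socialization guideline and a linear cost for vaccination. They proved that each group vaccinates up to a single stopping time. Their experiments show a trade-off between the two decisions and suggest that guidelines for the infected matter more than guidelines for the susceptible.

We ask how many infections this trade-off can cost. Consider two populations with the same disease, vaccine, guidelines and initial state. In the first, everyone follows the guidelines exactly and chooses only whether to vaccinate. In the second, susceptible individuals may also reduce their contacts. Without a vaccine, the second population never has more infections (Lemma~\ref{lem:comp}). With a vaccine it can, and we determine by what factor. The answer uses both cost terms of~\cite{LD}. The linear cost fixes the value of being susceptible at the moment vaccination stops, and the quadratic cost converts that value into a relation for the size of the remaining epidemic.

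\subsection{Literature Review}

\noindent\textbf{Games with one protective action.}
The principle that voluntary vaccination stops when the risk of remaining unvaccinated matches the price of the vaccine is standard; see Bauch and Earn~\cite{BE}. Dynamic versions appear in~\cite{LT,DGG}, and our benchmark is a multi-group form of the game in~\cite{DGG}. Forward-looking distancing is studied in~\cite{Rel,EHT,OR}, and its interaction with public mitigation in~\cite{KG}. For myopic agents without vaccination, cheaper distancing reduces the final size~\cite{CFK}. Schnyder et al.~\cite{SMYT} solve a game without vaccination in which every compartment pays a quadratic distancing cost. They use cumulative recoveries as a clock and express the equilibrium utility through the final size. Identity~\eqref{eq:half} below is a counterpart of their formula, and we use their clock, reversed, in Section~\ref{sec:small}.

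\medskip
\noindent\textbf{Interaction of distancing and vaccination.}
It is known that better self-protection can increase infections. Zhang et al.~\cite{Zh} found this in a seasonal imitation game, by simulation and mean field approximation, and compared it to Braess's paradox. Their computed epidemic size rises and then falls as self-protection improves. Avery, Chen and McAdams~\cite{ACM} proved that a distancing subsidy can raise steady-state prevalence in a model with reinfection, and Avery~\cite{Av} studies equilibrium vaccine adoption with endogenous distancing. We know of no earlier worst-case bound for the effect in a dynamic epidemic game. Our question is modeled on the corresponding one for traffic, where affine latencies give the sharp factor $4/3$~\cite{RT}.

\subsection{Contributions and Paper Structure}

We prove three sets of results, all for constant guidelines, positive contact matrices and an infinite horizon. First, for equilibria in which the constraint that socialization be nonnegative does not bind, we obtain the optimal factor $2\rho$ for any number of groups. The upper bound also holds on all sufficiently long finite horizons. Second, for one group we remove this restriction and show that the worst factor is then $(1+o(1))R/(2\log R)$. Third, for one group and a vanishing initial infection, we determine how the final size depends on the cost of distancing, provided that $R<4.5$ or that vaccination costs less than $77\%$ of an infection. This yields an exact worst case for $1<R<4.5$ and a comparison of the two kinds of guideline.

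Section~\ref{sec:model} presents the model and the multi-group bound. Section~\ref{sec:iso} treats full isolation, and Section~\ref{sec:small} treats small initial infections and guidelines. Two technical lemmas are proved in the Appendix.

\section{Mean Field Game Model and the Price of Distancing}\label{sec:model}

\subsection{Preliminaries}

We recall the baseline model of~\cite{LD}, writing group indices as subscripts. Group $k\in[K]$ has mass $m_k>0$, with $\sum_km_k=1$. Its susceptible and infected proportions are $S_k$ and $I_k$. A susceptible individual chooses a socialization level $\alpha\in[0,1]$ and a vaccination rate $\nu\in[0,1]$. She becomes infected at rate $\beta_k\alpha Z_k$, becomes immune at rate $\kappa_k\nu$, and pays the running cost
\[
c_{\lambda,k}(\lambda_k^{\rmS}-\alpha)^2+c_{\nu,k}\,\nu .
\]
An infected individual pays $c_{\rmI,k}$ per unit time and recovers at rate $\gamma_k$. Immunity is permanent and there is no terminal cost. Infected and immune individuals gain nothing by departing from their guidelines, so
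\[
Z_k=\sum_l w(k,l)\lambda_l^{\rmI}m_lI_l .
\]
All rate and cost coefficients are positive. The following assumption is in force throughout.

\begin{assumption}
The guidelines $\lambda_k^{\rmS},\lambda_k^{\rmI}\in(0,1]$ are constant in time, $w(k,l)>0$ and $S_k(0)>0$ for all $k,l$, and $I_l(0)>0$ for some $l$.
\end{assumption}

The force of infection on someone who follows the guideline is
\[
F_k=\sum_lB_{kl}I_l,\qquad B_{kl}=\beta_k\lambda_k^{\rmS}w(k,l)\lambda_l^{\rmI}m_l>0 .
\]
The costs enter only through
\[
\mu_k=\frac{c_{\rmI,k}}{2\gamma_kc_{\lambda,k}(\lambda_k^{\rmS})^2},\qquad
\theta_k=\frac{c_{\nu,k}/\kappa_k}{c_{\rmI,k}/\gamma_k},\qquad
\ell_k=\log\frac1{1-\theta_k},
\]
with $\ell_k=\infty$ if $\theta_k\ge1$. A large $\mu_k$ means that distancing is cheap, and $\theta_k$ is the cost of immunization relative to that of an infection. Finally, set
\[
\omega_{kl}=\frac{w(k,l)\lambda_l^{\rmI}}{\gamma_l},\qquad \rho=\max_{k,l,l'}\frac{\omega_{kl}}{\omega_{kl'}} .
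\]
Thus $\rho=1$ if $K=1$, and more generally if each case exposes a given person equally, whichever group the case belongs to.

\subsection{Mean Field Game Model and Equilibrium Notions}

Let $T\in(0,\infty]$ be the horizon and $u_k$ the value function. Then $u_k(\rmR)=0$ and $u_k(\rmI)=(c_{\rmI,k}/\gamma_k)(1-e^{-\gamma_k(T-t)})$. Put $v_k=\gamma_ku_k(\rmS)/c_{\rmI,k}$ and $a_k=\alpha_k/\lambda_k^{\rmS}$. For $y\ge0$ and $\mu>0$,
\[
\min_{0\le a\le1/\lambda^{\rmS}}\Big\{\frac{(1-a)^2}{2\mu}+ay\Big\}=y\,g(\mu y),
\qquad
g(x)=\begin{cases}1-x/2,&0\le x\le1,\\ 1/(2x),&x\ge1,\end{cases}
\]
and the minimizer is $(1-\mu y)_+$. We will use that
\begin{equation}\label{eq:g}
g>0,\qquad (1-x)_+\le g(x)\le1,\qquad xg(x)\le\tfrac12 .
\end{equation}
The forward-backward system of~\cite[Theorem 2.2]{LD}, with the constraint $\alpha\ge0$ retained, becomes
\begin{equation}\label{eq:fbode}
\begin{aligned}
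&\dot S_k=-a_kF_kS_k-\kappa_k\nu_kS_k,\qquad \dot I_k=a_kF_kS_k-\gamma_kI_k,\\
&-\dot v_k=F_kD_k\,g(x_k)-\kappa_k(v_k-\theta_k)_+,\qquad v_k(T)=0,\\
&D_k=1-e^{-\gamma_k(T-t)}-v_k,\quad x_k=\mu_kF_kD_k,\quad a_k=(1-x_k)_+,\quad \nu_k=\mathbf 1\{v_k>\theta_k\}.
\end{aligned}
\end{equation}
For $T=\infty$ we have $D_k=1-v_k$, and the terminal condition means $v_k(t)\to0$.

\begin{define}
An \emph{equilibrium} is a Carath\'eodory solution of~\eqref{eq:fbode} with $v_k,D_k\ge0$. It is \emph{interior} if $x_k(t)\le1$ for all $k$ and $t$. A \emph{compliance equilibrium} is an equilibrium of the system with every $\mu_k$ replaced by $0$ and all other data unchanged. Its quantities carry a tilde.
\end{define}

These are Nash equilibria in the usual sense. Testing the strategy that follows the guideline and never vaccinates shows that the value function satisfies $D_k\ge0$ and $0\le v_k(t)\le\int_t^TF_k$. Conversely, the standard verification argument applies to any solution. For $T=\infty$ its boundary term vanishes, because $v_k\to0$ and, under every control, the probability of being in state $\rmI$ at time $t$ tends to $0$.

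Interior equilibria are those described by the unconstrained formula for the socialization level in~\cite{LD}. In a compliance equilibrium $\tilde a_k\equiv1$, so only vaccination is strategic.

Cumulative recoveries, cumulative infections and the \emph{final size}, which includes the initial cases, are
\[
Q_k(t)=\gamma_k\int_0^tI_k,\qquad C_k=I_k+Q_k,\qquad A=\sum_km_kC_k(T).
\]
We study the ratio $A/\tilde A$. Unless stated otherwise, $T=\infty$.

\subsection{Main Theoretical Results}

The first lemma collects the properties of a single equilibrium. The one-jump property in (ii) is the infinite-horizon form of~\cite[Theorem 2.5]{LD}.

\begin{lemma}\label{lem:basic}
Every equilibrium, for any $\mu_k\ge0$, has the following properties.
\begin{enumerate}
\item[(i)] $F_k$ is positive, integrable and tends to $0$, and $D_k(t)\ge\exp(-\int_t^\infty F_k)$.
\item[(ii)] $\nu_k=\mathbf 1_{[0,\tau_k)}$ for some $\tau_k\in[0,\infty)$. For $t\ge\tau_k$,
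\begin{equation}\label{eq:budget}
\log\frac1{D_k(t)}=\int_t^\infty F_k\,g(x_k)\le\ell_k,
\end{equation}
with equality at $t=\tau_k$ if $\tau_k>0$. If the equilibrium is interior, then for $t\ge\tau_k$,
\begin{equation}\label{eq:half}
\log\frac1{D_k(t)}=\frac12\int_t^\infty F_k+\frac12\log\frac{S_k(t)}{S_k(\infty)} .
\end{equation}
\item[(iii)] The matrix $G=\diag(S(\infty))B-\diag(\gamma)$ is Hurwitz. In particular, $B_{kk}S_k(\infty)<\gamma_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Positivity follows from $I_l(t)\ge I_l(0)e^{-\gamma_lt}$ and $B>0$. Each $I_l$ is integrable because $Q_l\le1$. It is also Lipschitz, so it tends to $0$. The last claim follows from $\dot D_k\le F_kD_k$ and $D_k(\infty)=1$.

(ii) By (i), $\dot v_k<0$ whenever $v_k\le\theta_k$. Since $v_k\to0$, the set $\{v_k>\theta_k\}$ is a bounded, possibly empty, interval $[0,\tau_k)$. After $\tau_k$ we have $\dot D_k/D_k=F_kg(x_k)$ and $v_k\le\theta_k$, which gives~\eqref{eq:budget}. If $x_k\le1$, then $g(x_k)=(1+a_k)/2$. Together with $\dot S_k/S_k=-a_kF_k$, this gives~\eqref{eq:half}.

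(iii) The off-diagonal entries of $G$ are nonnegative. By Perron--Frobenius theory, its spectral abscissa $\zeta$ is at least each diagonal entry and has a nonzero left eigenvector $\xi\ge0$. Suppose $\zeta\ge0$. In the relation
\[
\sum_k\xi_kS_k(\infty)B_{kl}=(\gamma_l+\zeta)\xi_l,
\]
the right side is positive for some $l$. Hence the left side is positive for all $l$, and $\xi>0$. Let $\psi=\xi\cdot I>0$, so that each $F_k$ is at most a constant times $\psi$. Since $a_kS_k\ge S_k(\infty)-\mu_kF_k$, there is $c>0$ with $\dot\psi\ge\zeta\psi-c\psi^2\ge-c\psi^2$. Then $\psi(t)\ge(\psi(0)^{-1}+ct)^{-1}$, which contradicts integrability.
\end{proof}

The next lemma is auxiliary. It ensures that our statements are not vacuous and links them to the finite horizons of~\cite{LD}. We never assume that equilibria are unique.

\begin{lemma}\label{lem:long}
Equilibria exist for all $\mu_k\ge0$ and $T\le\infty$. Any sequence of equilibria with fixed parameters and horizons $T_n\to\infty$ has a subsequence along which $(S,I,v)$ converges locally uniformly to an equilibrium with $T=\infty$, and the final sizes converge to its final size.
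\end{lemma}

The proof is in the Appendix. We next compare the two populations up to the first time that one of them loses a vaccinating group. The argument is a deterministic form of the threshold coupling of Sellke~\cite{Se}.

\begin{lemma}[Comparison]\label{lem:comp}
Take an equilibrium and a compliance equilibrium, and let $t^*\le\infty$. If $\nu_k\ge\tilde\nu_k$ on $[0,t^*)$ for all $k$, then $Q_k\le\tilde Q_k$ and $C_k\le\tilde C_k$ on $[0,t^*]$ for all $k$.
\end{lemma}

\begin{proof}
Let $V_k(t)=\exp(-\kappa_k\int_0^t\nu_k)$, $H_k(t)=\int_0^ta_kF_k$ and $E_k=\sum_lB_{kl}Q_l/\gamma_l$. Then $S_k=S_k(0)V_ke^{-H_k}$ and $H_k\le E_k$. For $t\le t^*$, use $V_k\le\tilde V_k$, integrate by parts, and then use $H_k\le E_k$:
\begin{align*}
\frac{C_k(t)-I_k(0)}{S_k(0)}
&=\int_0^tV_k\,d(1-e^{-H_k})\le\int_0^t\tilde V_k\,d(1-e^{-H_k})\\
&\le\tilde V_k(t)\big(1-e^{-E_k(t)}\big)+\int_0^t(1-e^{-E_k})\,d(-\tilde V_k).
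\end{align*}
For the compliance equilibrium this is an equality, with $\tilde E_k$ in place of $E_k$. The weights in the last line are nonnegative and have total mass one. Therefore
\[
C_k(t)-\tilde C_k(t)\le\sup_{t'\le t}(E_k-\tilde E_k)_+(t')\le c\,\Delta(t),
\qquad \Delta(t)=\max_l\sup_{t'\le t}(Q_l-\tilde Q_l)_+(t'),
\]
for a constant $c$. Since $Q_k(t)=\int_0^t\gamma_ke^{-\gamma_k(t-t')}C_k(t')\,dt'$, we get $\Delta(t)\le c\max_k\gamma_k\int_0^t\Delta$. Gr\"onwall's inequality gives $\Delta=0$, and both claims follow.
\end{proof}

\begin{theorem}[Upper bound]\label{thm:upper}
Every interior equilibrium and every compliance equilibrium satisfy
\[
A<2\rho\,\tilde A .
\]
The same holds on every finite horizon $T\ge T_0$, where $T_0$ depends on the parameters and the initial state.
\end{theorem}

\begin{proof}
If $\tau_k\ge\tilde\tau_k$ for all $k$, Lemma~\ref{lem:comp} gives $A\le\tilde A$. Otherwise, among the groups with $\tau_k<\tilde\tau_k$, choose $k$ with the smallest $\tau_k$, and put $t^*=\tau_k$. Then $\nu_l\ge\tilde\nu_l$ on $[0,t^*)$ for all $l$. Writing $Q=\sum_lm_lQ_l$, we obtain $Q(t^*)\le\tilde Q(t^*)$.

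Apply~\eqref{eq:budget} to both equilibria. Since $g(x_k)\ge1/2$, $g(0)=1$ and $\tilde\tau_k>t^*$,
\[
\frac12\int_{t^*}^\infty F_k\le\ell_k=\int_{\tilde\tau_k}^\infty\tilde F_k<\int_{t^*}^\infty\tilde F_k .
\]
Moreover,
\[
\int_{t^*}^\infty F_k=\beta_k\lambda_k^{\rmS}\sum_l\omega_{kl}\,m_l\big(Q_l(\infty)-Q_l(t^*)\big),
\]
and likewise for $\tilde F_k$. Bounding $\omega_{kl}$ by its minimum over $l$ on one side and its maximum on the other gives
\[
A-Q(t^*)<2\rho\big(\tilde A-\tilde Q(t^*)\big).
\]
Hence $A<2\rho\tilde A-(2\rho-1)\tilde Q(t^*)\le2\rho\tilde A$.

If the finite-horizon claim failed along a sequence $T_n\to\infty$, Lemma~\ref{lem:long} would give an interior equilibrium and a compliance equilibrium on $[0,\infty)$ with $A\ge2\rho\tilde A$. We have just excluded this.
\end{proof}

The bound does not depend on the number or sizes of the groups, their susceptibilities, their costs or their vaccination speeds. To show that it is optimal, we need to know that cheap distancing limits the number of infections after prevalence starts to fall.

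\begin{lemma}\label{lem:tail}
Let $t_1\ge\tau_k$, $\delta>0$ and $2\mu_kN\ge1$. If $F_k(t)\le Ne^{-\delta(t-t_1)}$ for $t\ge t_1$, then
\[
\frac{S_k(\infty)}{S_k(t_1)}\ge1-\frac{1+\log(2\mu_kN)}{2\mu_k\delta}.
\]
\end{lemma}

\begin{proof}
Since $a_k\le g(x_k)$, equation~\eqref{eq:budget} shows that the left side is at least $D_k(t_1)=1-\int_{t_1}^\infty\dot D_k$. By~\eqref{eq:g}, $\dot D_k\le\min\{Ne^{-\delta(t-t_1)},1/(2\mu_k)\}$. Integrating gives the claim.
\end{proof}

We construct examples using the following observation.
\begin{quote}
$(*)$ In an equilibrium with $\theta_k=1$, group $k$ never vaccinates and $v_k$ decreases. The same solution is therefore an equilibrium for every $\ell_k\ge\log(1/D_k(0))$.
\end{quote}
Any positive values of $\mu_k$ and $\ell_k$ can be obtained by choosing $c_{\lambda,k}$ and $c_{\nu,k}$.

\begin{theorem}[Optimality]\label{thm:sharp}
For every $\rho\ge1$ and $c<2\rho$, there is a two-group model with this value of $\rho$ and an interior equilibrium such that $A>c\tilde A$ for every compliance equilibrium.
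\end{theorem}

\begin{proof}
Let $R$ be large and set
\[
\ell_2=\tfrac12\big(R+1+\log(4R)\big),\quad \ell_1=\ell_2+1,\quad R_1=\ell_1+1,\quad N=R+R_1,\quad \mu_1=\tfrac1{2N},\quad \mu_2=e^N .
\]
Take $w\equiv1$, $\gamma_k=\lambda_k^{\rmS}=\lambda_1^{\rmI}=1$, $\lambda_2^{\rmI}=1/\rho$ and $\beta_k=\beta=R_1+\rho R$. Let $m_1=R_1/\beta$ and $m_2=\rho R/\beta$. Both groups then face the force $f=R_1I_1+RI_2\le N$, and
\begin{equation}\label{eq:f}
\dot f=(R_1a_1S_1+Ra_2S_2-1)f,\qquad \int_0^\infty f=R_1C_1(\infty)+RC_2(\infty).
\end{equation}
Start from $(S_1,I_1)=(1,0)$ and $(S_2,I_2)=(1-\varepsilon,\varepsilon)$, where $0<eR\mu_2\varepsilon<1$. Choose $\kappa_1=\kappa_2=\kappa$ so large that
\[
\eta:=N/\kappa+e^{-\kappa/N}\le1/(4R_1).
\]
Put $t_0=1/N$, so that $\int_0^{t_0}f\le1$. A group that vaccinates throughout $[0,t_0]$ has $S_k(t)\le e^{-\kappa t}$ there. Hence for such a group $S_k(t_0)\le\eta$ and $C_k(\infty)\le I_k(0)+\eta$.

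\smallskip\noindent\textbf{Step 1: Compliance equilibria.}
We have $\int_0^\infty\tilde f>\ell_1$. If $\tilde\tau_1>0$, this follows from~\eqref{eq:budget}. If $\tilde\tau_1=0$, it follows from~\eqref{eq:f}, because Lemma~\ref{lem:basic}(iii) gives $\tilde C_1(\infty)>1-1/R_1$. Thus $\int_{t_0}^\infty\tilde f>\ell_2$, so $\tilde\tau_2>t_0$ and
\[
\tilde A\le m_1+\varepsilon+\eta .
\]

\noindent\textbf{Step 2: A candidate equilibrium.}
Take an equilibrium with $\theta_2$ replaced by $1$. Lemma~\ref{lem:basic}(iii) gives $C_2(\infty)>1-1/R$, so $\int_{t_0}^\infty f>R-2$. Since $x_1\le1/2$,
\[
\int_{t_0}^\infty f\,g(x_1)>\tfrac34(R-2)>\ell_1
\]
for large $R$. Hence $\tau_1>t_0$. It follows that $R_1S_1\le1/4$ after $t_0$, and that $\int_0^\infty f\le R+1\le N$.

On $[0,t_0]$ we have $f\le ef(0)=eR\varepsilon$, so $x_2<1$. By Lemma~\ref{lem:basic}(i), $\mu_2D_2\ge1$ at all times. If $x_2=1$ at a time after $t_0$, then $a_2=0$ and $f\le1$ there, so
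\[
\dot x_2/x_2=\dot f/f+f/2\le\tfrac14-1+\tfrac12<0 .
\]
Thus $x_2$ never reaches $1$, and the candidate is interior.

\smallskip\noindent\textbf{Step 3: Group 2 declines the vaccine.}
We have $S_2(t_0)\ge(1-\varepsilon)/e>1/(2R)$. If $S_2$ later reaches $1/(2R)$, then $\dot f\le-f/4$ from that time on. Lemma~\ref{lem:tail} then gives $S_2(\infty)\ge1/(4R)$ for large $R$. This bound also holds if that level is never reached. By~\eqref{eq:half},
\[
\log\frac1{D_2(0)}\le\tfrac12(R+1)+\tfrac12\log(4R)=\ell_2 .
\]
By $(*)$, the candidate is an equilibrium of the original model. It satisfies
\[
\frac A{\tilde A}\ge\frac{m_2(1-1/R)}{m_1+\varepsilon+\eta}.
\]
As $R\to\infty$, we have $\varepsilon,\eta\to0$, $m_1\to1/(1+2\rho)$ and $m_2\to2\rho/(1+2\rho)$. The right side tends to $2\rho$.
\end{proof}

\section{Model with Full Isolation}\label{sec:iso}

Once an individual isolates completely, a further rise in prevalence costs her nothing. This section shows that the hypothesis of Theorem~\ref{thm:upper} cannot be dropped, and finds what replaces the factor $2$ for one group.

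Let $K=1$ and choose the time unit so that $\gamma=1$. Then $R=B_{11}$ is the reproduction number under the guidelines. Put $s=RS$, $i=RI=F$ and $\sigma=s(\infty)$. We have
\[
\dot s=-ais-\kappa\nu s,\qquad \frac{di}{dt}=(as-1)i,\qquad RA=\int_0^\infty i,\qquad 0<\sigma<1 .
\]
If $\mu>0$, then after time $\tau$,
\begin{equation}\label{eq:x}
\dot x/x=as-1+i\,g(x),\qquad\text{which equals }\frac1{2\mu D}-1\text{ where }x\ge1 .
\end{equation}
When the initial infection is small, all vaccination takes place before the outbreak.

\begin{lemma}\label{lem:seed}
Fix $R>1$, $\kappa$ and $\ell<\infty$, and let $(S(0),I(0))=(1-\varepsilon,\varepsilon)$. For small $\varepsilon$, every equilibrium, for any $\mu\ge0$, has $\tau\le\bar t:=\kappa^{-1}\log(2R)$ and $i\le R\varepsilon e^{R\bar t}$ on $[0,\bar t]$.
\end{lemma}

\begin{proof}
The bound on $i$ follows from $di/dt\le Ri$. If $\tau>\bar t$, then $s\le1/2$ after $\bar t$. By~\eqref{eq:budget}, this gives $\ell\le\int_0^\infty i\le(\bar t+2)R\varepsilon e^{R\bar t}$, which is false for small $\varepsilon$.
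\end{proof}

\begin{theorem}\label{thm:iso}
Let $K=1$. For all parameters and initial states, every equilibrium, interior or not, and every compliance equilibrium satisfy
\[
\frac A{\tilde A}\le3+\frac R{2\log(1+R/3)} .
\]
For every sufficiently large $R$, there are parameters, an initial state and an equilibrium such that, for every compliance equilibrium,
\[
\frac A{\tilde A}\ge\frac{R-1}{2\log R+\log\log R+4}.
\]
The worst ratio at reproduction number $R$ is therefore asymptotic to $R/(2\log R)$.
\end{theorem}

\begin{proof}
\textbf{Upper bound.}
By Lemma~\ref{lem:comp} we may assume $\tau<\tilde\tau$, so $\ell<\infty$. Let $r=\int_0^\tau i$, $W=\int_\tau^\infty i$ and $\Theta=R/(2\log(1+R/3))$. Lemma~\ref{lem:comp} with $t^*=\tau$, together with~\eqref{eq:budget}, gives
\[
R\tilde A\ge RC(\tau)=r+i(\tau),\qquad R\tilde A\ge\ell .
\]
Since $RA=r+W$, it suffices to prove
\begin{equation}\label{eq:W}
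W\le i(\tau)+(2+\Theta)\ell .
\end{equation}

If $J=\{t>\tau:x(t)>1\}$ is empty, then $W\le2\ell$. Otherwise let $(t_1,t_2)$ be a component of $J$. It is bounded because $x\to0$. At $t_2$ we have $x=1$ and $\dot x\le0$, so~\eqref{eq:x} gives $2\mu D(t_2)\ge1$. As $D$ increases strictly, $\dot x<0$ whenever $x\ge1$ after $t_2$. So no component has a later one, and $J=(t_1,t_2)$.

On $J$ we have $di/dt=-i$, and off $J$ we have $g(x)\ge1/2$. Hence $W\le2\ell+i(t_1)$. Put $d=i(t_1)-i(\tau)$. If $d\le0$, then~\eqref{eq:W} holds.

If $d>0$, then $t_1>\tau$, so $x(t_1)=1$ and
\[
\frac{D(t_2)}{D(t_1)}\ge\max\{1,i(t_1)/2\}\ge\max\{1,d/2\}.
\]
Since $s+i$ decreases, $d\le s(\tau)-\sigma$. With $\sigma<1$, this gives $s(\tau)/\sigma\ge1+d$. Now split the integral in~\eqref{eq:budget} into its parts on and off $J$. Using $g(x)\ge a$ off $J$ and $a=0$ on $J$, we obtain
\[
e^\ell\ge\frac{D(t_2)}{D(t_1)}\cdot\frac{s(\tau)}{\sigma}\ge\max\{1,d/2\}\,(1+d)\ge(1+d/3)^2 .
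\]
For the last inequality, use the entry $1$ of the maximum when $d\le3$ and the entry $d/2$ when $d\ge3$. The function $d/\log(1+d/3)$ increases and $d\le R$, so $d\le\Theta\ell$. This proves~\eqref{eq:W}.

\smallskip\noindent\textbf{Lower bound.}
Take $\mu=3\log R$, $\ell=\log(4e\mu R^2)$, any $\kappa$, and the initial state $(1-\varepsilon,\varepsilon)$ with $\varepsilon$ small. Consider an equilibrium with $\theta$ replaced by $1$. If $s$ reaches $1/2$, apply Lemma~\ref{lem:tail} from that time with $N=R$ and $\delta=1/2$. Since $(1+\log(2\mu R))/\mu\to1/3$, we get $\sigma\ge1/4$ for large $R$, whether or not $s$ reaches $1/2$.

We claim that $\log(1/D(0))\le\ell$. This is clear if $\mu RD(0)\ge1$. Otherwise let $t_3$ be the time at which $\mu RD=1$. On $[0,t_3]$ we have $x\le1$, so $\dot D\ge iD/2$ and
\[
\frac{\dot D}{D}=ai+\frac{\mu i^2D}{2}\le ai+\mu R\dot D .
\]
Integrating gives $\log(D(t_3)/D(0))\le\log(R/\sigma)+1$. Hence
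\[
\log(1/D(0))\le\log(\mu R)+\log(4R)+1=\ell .
\]

By $(*)$, we have an equilibrium for this $\ell$, and $RA=R-\sigma>R-1$. By Lemma~\ref{lem:seed} and~\eqref{eq:budget}, every compliance equilibrium has $R\tilde A\le\ell+O(\varepsilon)$. Finally, $\ell=2\log R+\log\log R+\log(12e)$ and $\log(12e)<4$.
\end{proof}

\section{Small Initial Infection and the Choice of Guidelines}\label{sec:small}

The examples above use extreme parameters. We now show that the increase in infections also occurs at ordinary ones. We keep $K=1$ and $\gamma=1$, fix $R>1$ and $\ell<\infty$, and let $\varepsilon\to0$ in the initial state $(1-\varepsilon,\varepsilon)$.

\subsection{Dependence on the Cost of Distancing}

Let $\phi(s)=s-\log s$, and let $R_*\approx4.505$ be the root of $\phi=3$ in $(1,\infty)$.

\begin{assumption}\label{ass:mod}
$\min\{R,e^\ell\}<R_*$. Equivalently, $R<R_*$ or $\theta<1-1/R_*\approx0.778$.
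\end{assumption}

The limiting outbreak is best described as a function of the remaining exposure $z=\int_t^\infty i$. A \emph{$\mu$-profile} is a triple $(\sigma,Y,L)$ with $\sigma\in(0,1]$, $Y>0$ and $L\in C^1[0,Y]$ that satisfies three conditions. First,
\begin{equation}\label{eq:profile}
L(0)=0,\qquad L'=1-\mu\,\iota\,e^{-(z+L)/2},\qquad\text{where }\iota(z)=z-\sigma(e^{L(z)}-1).
\end{equation}
Second, $0\le L'\le1$, $\iota\ge0$ and $\iota(Y)=0$. Third,
\begin{equation}\label{eq:compl}
M:=\sigma+Y\le R,\qquad \Lambda:=\tfrac12\big(Y+\log(M/\sigma)\big)\le\ell,\qquad\text{with at least one equality.}
\end{equation}

\begin{lemma}\label{lem:profile}
Every profile has $\sigma<1\le M$. For each $\mu\ge0$ there is at most one $\mu$-profile. If $\mu_1<\mu_2$, the corresponding profiles satisfy $\sigma_1<\sigma_2$.
\end{lemma}

The proof is in the Appendix. Let $y(\sigma)$ be the positive root of
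\[
y+\log(1+y/\sigma)=2\ell .
\]
It is continuous and strictly increasing in $\sigma$. Let $Y_0$ be the positive root of $Y_0=R(1-e^{-Y_0})$, so that $Y_0/R$ is the classical final size with neither vaccination nor distancing.

\begin{theorem}\label{thm:small}
Under Assumption~\ref{ass:mod}, there is a continuous, strictly increasing function $\sigma:[0,\infty)\to(0,1)$, depending only on $R$ and $\ell$ and tending to $1$, with the following property. For each $\mu\ge0$ and any choice of equilibria, as $\varepsilon\to0$,
\begin{equation}\label{eq:Y}
RA\longrightarrow Y(\mu)=\min\big\{y(\sigma(\mu)),\,R-\sigma(\mu)\big\}.
\end{equation}
The compliance value is $Y(0)=\min\{\ell,Y_0\}$. Moreover, there is $\mu^*\in[0,\infty]$ such that:
\begin{enumerate}
\item[(a)] on $[0,\mu^*)$, the limiting vaccinated fraction is positive and $Y$ is strictly increasing;
\item[(b)] on $[\mu^*,\infty)$, the limiting vaccinated fraction is zero and $Y$ is strictly decreasing;
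\item[(c)] $\mu^*>0$ if and only if $\ell<Y_0$, and $\mu^*=\infty$ if and only if $2\ell\le R-1+\log R$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\sigma_\varepsilon=s(\infty)$ for the equilibrium under consideration.

\smallskip\noindent\textbf{Step 1: Equilibria are interior for small $\varepsilon$.}
By Lemma~\ref{lem:seed}, $i=O(\varepsilon)$ on $[0,\tau]$, so $x<1$ there. If $s(\tau)\le1$, then $i$ decreases after $\tau$. Otherwise, \eqref{eq:budget} and $g(x)\ge a$ give $s(\tau)\le\sigma_\varepsilon e^\ell$, so $1<s(\tau)\le\min\{R,e^\ell\}$. After $\tau$, the function $i+\phi(s)$ has derivative $(a-1)i\le0$. Since $\phi\ge1$,
\[
i\le i(\tau)+\phi(\min\{R,e^\ell\})-1 .
\]
In both cases $i<2$ for small $\varepsilon$. At $x=1$, equation~\eqref{eq:x} reads $\dot x=i/2-1<0$, so $x$ never reaches $1$.

\smallskip\noindent\textbf{Step 2: Passage to the limit.}
For $t\ge\tau$, put $z=\int_t^\infty i=s+i-\sigma_\varepsilon$ and $L_\varepsilon=\log(s/\sigma_\varepsilon)$. Then $dL_\varepsilon/dz=a\in[0,1]$, and~\eqref{eq:half} gives $D=e^{-(z+L_\varepsilon)/2}$. Thus $L_\varepsilon$ solves~\eqref{eq:profile}, with $\iota=i$, on $[0,W_\varepsilon]$, where $W_\varepsilon=\int_\tau^\infty i\le R$. Lemma~\ref{lem:seed} gives
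\[
RA=W_\varepsilon+O(\varepsilon),\qquad \iota(W_\varepsilon)=O(\varepsilon),\qquad \sigma_\varepsilon\ge\tfrac12(1-\varepsilon)e^{-R}.
\]
Also $\sigma_\varepsilon+W_\varepsilon\le R$, with equality if $\tau=0$, and $\frac12(W_\varepsilon+L_\varepsilon(W_\varepsilon))\le\ell$, with equality if $\tau>0$. In particular, $W_\varepsilon\ge\min\{R-1,\ell\}$.

By the Arzel\`a--Ascoli theorem, every sequence $\varepsilon\to0$ has a subsequence along which $(\sigma_\varepsilon,W_\varepsilon,L_\varepsilon)$ converges to a $\mu$-profile. By Lemma~\ref{lem:profile} this profile is unique, so the whole family converges. This defines $\sigma(\mu)$ and $Y(\mu)$, and~\eqref{eq:compl} is equivalent to~\eqref{eq:Y}. The vaccinated fraction $1-A-S(\infty)$ tends to $1-M/R$.

\smallskip\noindent\textbf{Step 3: Dependence on $\mu$.}
By Lemma~\ref{lem:profile}, $\sigma(\mu)$ is strictly increasing. It is continuous because it is bounded below by $\sigma(0)>0$, limits of profiles are profiles, and profiles are unique.

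Fix $\delta\in(0,1)$ and suppose $\sigma(\mu)<1-\delta$. Since $s(\tau)\to M\ge1$, for small $\varepsilon$ the function $s$ passes through $1-\delta$ after time $\tau$. From then on $di/dt\le-\delta i$. For $2\mu R\ge1$, Lemma~\ref{lem:tail} gives
\[
\sigma(\mu)\ge(1-\delta)\Big(1-\frac{1+\log(2\mu R)}{2\mu\delta}\Big).
\]
As $\delta$ is arbitrary, $\sigma(\mu)\to1$ when $\mu\to\infty$.

The function $R-\sigma(\mu)-y(\sigma(\mu))$ is continuous and strictly decreasing. Let $\mu^*$ be the first $\mu\ge0$ at which it is nonpositive, or $\infty$ if there is none. Then (a) and (b) follow from~\eqref{eq:Y}. We have $\mu^*=\infty$ exactly when $y(1)\le R-1$, that is, when $2\ell\le R-1+\log R$.

For $\mu=0$ we have $L(z)=z$, so $\Lambda=Y$ and $M=Y/(1-e^{-Y})$. Thus~\eqref{eq:compl} gives $Y(0)=\min\{\ell,Y_0\}$, and $M<R$ exactly when $\ell<Y_0$. This completes (c).
\end{proof}

In this limit, the option to distance strictly enlarges the epidemic whenever a positive fraction still vaccinates. If $0<\mu^*<\infty$, the epidemic is largest at the point where distancing has just displaced vaccination. This is the shape that Zhang et al.~\cite{Zh} observed numerically in their imitation model.

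\begin{corollary}[Exact worst case]\label{cor:exact}
For $1<R<R_*$,
\[
\sup_{\mu,\ell}\ \lim_{\varepsilon\to0}\frac A{\tilde A}=\frac{2(R-1)}{R-1+\log R}.
\]
\end{corollary}

\begin{proof}
The limit equals $Y(\mu)/Y(0)$. If $\ell\ge Y_0$, it is at most $1$ by (b) and (c). Otherwise $Y(0)=\ell\ge\Lambda$, so it is at most
\[
\frac Y\Lambda=2\Big(1+\frac{\log(M/\sigma)}{M-\sigma}\Big)^{-1}.
\]
The inner fraction is the mean of $1/s$ over $[\sigma,M]$, which decreases in both endpoints. It is therefore at least $\log R/(R-1)$, which gives the upper bound. For the lower bound, take $2\ell=R-1+\log R$. Then $\mu^*=\infty$, $Y(0)=\ell$, and $Y(\mu)\to y(1)=R-1$ as $\mu\to\infty$.
\end{proof}

\subsection{Application to Guidelines}

The reproduction number depends on the guidelines only through the product $\lambda^{\rmS}\lambda^{\rmI}$. Consider two distinct pairs of guidelines with the same product, all other parameters being equal. Call the pair with the smaller $\lambda^{\rmI}$ \emph{quarantine}, and the other \emph{restriction}.

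\begin{corollary}\label{cor:policy}
Under Assumption~\ref{ass:mod}, the following hold in the limit $\varepsilon\to0$.
\begin{enumerate}
\item[(a)] If a positive fraction vaccinates under restriction, then quarantine gives strictly fewer infections. This is always the case if $2\ell\le R-1+\log R$.
\item[(b)] If the vaccinated fraction under quarantine is zero, then quarantine gives strictly more infections. This is always the case if $\ell\ge Y_0$.
\end{enumerate}
\end{corollary}

\begin{proof}
The two policies have the same $R$ and $\ell$. Since $\mu$ is proportional to $(\lambda^{\rmS})^{-2}$, quarantine has the smaller $\mu$. In case (a) both values lie in $[0,\mu^*)$, and in case (b) both lie in $[\mu^*,\infty)$. Apply Theorem~\ref{thm:small}.
\end{proof}

Corollary~\ref{cor:policy} thus supports the preference for quarantine expressed in~\cite{LD} when vaccines are cheap, and reverses it when they are not used. It compares numbers of infections only, and does not count the economic cost of a guideline.

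We close with the calibrations of~\cite{LD}, with all guidelines equal to $0.9$. Their single population has $R=2.268$, for which Corollary~\ref{cor:exact} gives a factor of about $1.215$. Their three-group model has $\rho=1/0.925$. There, total prevalence $P=\sum_lm_lI_l$ satisfies $F_k\le2.268\gamma P$ and $\dot P\le\gamma(2.268(1-P)-1)P$, with $P(0)=0.01$. Hence $P<0.56$ and
\[
x_k\le\frac{1.05}{1.62}\cdot2.268\cdot0.56<1 .
\]
Every equilibrium is therefore interior, and $A<2.17\tilde A$ on all sufficiently long horizons, whatever the vaccination costs. We make no claim that the simulations in~\cite{LD}, which use $T=80$ and $\varepsilon=0.01$, are close to either limit.

\section{Conclusion}

With constant guidelines and an infinite horizon, the freedom to distance multiplies infections by less than $2\rho$ at interior equilibria, and this constant is optimal. For one group, full isolation raises the worst factor to $(1+o(1))R/(2\log R)$. For a vanishing initial infection under Assumption~\ref{ass:mod}, whether cheaper distancing helps or harms depends only on whether a positive fraction still vaccinates.

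We have not determined the worst case for several groups when full isolation occurs. Time-dependent guidelines and the population-awareness extension of~\cite{LD} also remain open. Lemma~\ref{lem:comp} needs constant transmission coefficients and socialization that never exceeds the guideline, and these extensions can violate one or the other.

\appendix
\section*{Appendix}

\section*{Proof of Lemma~\ref{lem:long}}

\noindent\textbf{Step 1: Finite horizons.}
This is a routine application of Schauder's theorem. Let $I_l^0$ be the prescribed initial values. Let $\mathcal K$ be the closed convex set of $I\in C([0,T];[0,1]^K)$ with $I_l(t)\ge I_l^0e^{-\gamma_lt}$. For $I\in\mathcal K$, the forces $F=BI$ are positive.

Extend $y\mapsto yg(\mu_ky)$ by $0$ to $y<0$. The backward equation in~\eqref{eq:fbode} is then globally Lipschitz, so it has a unique solution $v_k$, which depends continuously on $I$. We have $D_k(T)=0$, and $\dot D_k<0$ whenever $D_k=0$. Hence $D_k>0$ on $[0,T)$. It follows that $\dot v_k<0$ whenever $t<T$ and $v_k\le\theta_k$. So $v_k\ge0$, $v_k$ equals $\theta_k$ at most once, and $\nu_k$ is the indicator of an initial interval. Consequently $a_k$ depends continuously on $I$ in the uniform norm, and $\nu_k$ does so in $L^1$.

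Now solve the linear forward equations with the rates $a_kF_k$ and $\kappa_k\nu_k$ frozen. This defines a continuous map of $\mathcal K$ into a uniformly Lipschitz subset of $\mathcal K$. It has a fixed point, which is an equilibrium.

\medskip\noindent\textbf{Step 2: Long horizons.}
The functions $(S^n,I^n,v^n)$ are uniformly bounded and uniformly Lipschitz. Along a subsequence they converge locally uniformly, and $\tau_k^n\to\tau_k\in[0,\infty]$. The limit satisfies the differential equations in~\eqref{eq:fbode} with $D_k=1-v_k\in[0,1]$ and $\nu_k=\mathbf 1_{[0,\tau_k)}$.

The proof of Lemma~\ref{lem:basic}(iii) uses only the forward equations and $a_k\ge1-\mu_kF_k$, so the limit matrix $G$ is Hurwitz. Choose a Hurwitz matrix $G'$ whose entries are all strictly larger than those of $G$. Since each $S_k^n$ is nonincreasing, there is $t_0$ such that
\[
\diag(S^n(t))B-\diag(\gamma)\le G'
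\]
entrywise, for all large $n$ and all $t\in[t_0,T_n]$. The off-diagonal entries of $G'$ are nonnegative, so $I^n(t)\le e^{G'(t-t_0)}I^n(t_0)$. Thus $I^n$ decays exponentially, uniformly in $n$.

This gives convergence of the final sizes. Since $v_k^n(t)\le\int_t^{T_n}F_k^n$, it also gives $v_k(t)\to0$. Finally, $v_k\ge\theta_k$ before $\tau_k$ and $v_k\le\theta_k$ after it. As in the proof of Lemma~\ref{lem:basic}(i) and (ii), $v_k=\theta_k$ at most once. So $\nu_k=\mathbf 1\{v_k>\theta_k\}$ almost everywhere, and the limit is an equilibrium. \qed

\section*{Proof of Lemma~\ref{lem:profile}}

From $\iota(Y)=0$ we get $\sigma e^{L(Y)}=M$. We have $\iota'=1-\sigma e^LL'$, and $L'=1$ at both endpoints. Hence $\iota'(0)=1-\sigma$ and $\iota'(Y)=1-M$. Since $\iota\ge0$ and $\iota(Y)=0$, we have $M\ge1$. If $\sigma=1$, then $\iota'(0)=0$, so $L''(0)=0$ and $\iota''(0)=-1$. This contradicts $\iota\ge0$. Thus $\sigma<1$, and $\iota>0$ for small $z>0$.

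For given $\mu$ and $\sigma$, conditions~\eqref{eq:profile} and~\eqref{eq:compl} determine $L$ and $Y$. Both remaining claims therefore follow if we rule out two profiles with
\[
\mu_1\le\mu_2,\qquad\sigma_1\ge\sigma_2,\qquad(\mu_1,\sigma_1)\ne(\mu_2,\sigma_2).
\]

Suppose such profiles exist. On $[0,\min\{Y_1,Y_2\}]$, the difference $\Delta=L_1-L_2$ solves $\Delta'=b\Delta+q$ with $\Delta(0)=0$, where $b$ is bounded and
\[
q=\Big[(\mu_2-\mu_1)\iota_2+\mu_1(\sigma_1-\sigma_2)(e^{L_2}-1)\Big]e^{-(z+L_2)/2}\ge0 .
\]
Hence $L_1\ge L_2>0$ for $z>0$. If $\sigma_1=\sigma_2$, then $\mu_1<\mu_2$ and $q>0$ for small $z>0$, so $L_1>L_2$ for all $z>0$. In either case $\iota_1<\iota_2$ for $z>0$. If $Y_2\le Y_1$, this would give $\iota_1(Y_2)<0$. Therefore $Y_1<Y_2$.

Next, $\phi(M_j)=\phi(\sigma_j)+Y_j-L_j(Y_j)$ for $j=1,2$. The function $\phi$ decreases strictly on $(0,1]$, so $\phi(\sigma_1)\le\phi(\sigma_2)$, strictly if $\sigma_1>\sigma_2$. Since $L_2'\le1$,
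\[
Y_1-L_1(Y_1)\le Y_1-L_2(Y_1)\le Y_2-L_2(Y_2),
\]
and the first inequality is strict if $\sigma_1=\sigma_2$. Thus $\phi(M_1)<\phi(M_2)$. As $\phi$ increases on $[1,\infty)$, we obtain $M_1<M_2\le R$.

Together with $Y_1<Y_2$ and $\sigma_1\ge\sigma_2$, this gives $\Lambda_1<\Lambda_2\le\ell$. Both inequalities in~\eqref{eq:compl} are then strict for the first profile, which is a contradiction. \qed

\end{document}
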